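\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newcommand{\setn}{[n]}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\TV}{\mathrm{TV}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The Missing Factor in the Impagliazzo-Kabanets\\
Concentration Bound for Real-Valued Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ik2010} gave a combinatorial proof that Chernoff's bound survives
when independence is replaced by the conditions
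$\IE[\prod_{i\in S}X_i]\le\prod_{i\in S}c_i$. For real-valued variables
whose ranges have a common length and nonpositive left endpoints,
\citet{ms2019} obtained this bound in the form $e^{-nD}$, where $D$ is a
relative entropy. For independent variables, $e^{-nD}$ is known to be too
large by a factor of order $\sqrt n$.

We study how much of this factor can be recovered. Under the same
hypotheses, we prove a nonasymptotic inequality that gains a factor
proportional to $(nv)^{-1/2}$ whenever an explicit quantity $v$ is
positive. If all variables have the same range and the same $c_i$, and the
deviation $t$ per variable is fixed and nondegenerate, we determine the
largest possible tail probability up to constant factors. It is $e^{-nD}$
times $1$, $n^{-5/12}(\ln n)^{1/4}$, or $n^{-1/2}$, according as $t$ lies
below, at, or above an explicit threshold. For $[0,1]$-valued variables, we
also give a faster algorithm for finding a dependent subset.
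\end{abstract}

\section{Introduction}

The inequalities of \citet{chernoff1952} and \citet{hoeffding1963} say that
an average of bounded independent random variables is exponentially
unlikely to exceed its mean by a fixed amount. They have been strengthened
in two directions. One line of work inserts the \emph{missing factor}, of
order $n^{-1/2}$, that separates the exponential bound from the binomial
tail; see \citet{talagrand1995} and, for martingales, \citet{bentkus2004}.
The other replaces independence by upper bounds on \emph{product moments};
see \citet{sss1995}, \citet{ps1997}, \citet{ll2014}, \citet{pr2015}, and the
recent applications by \citet{ssv2026}.

Product moments arise naturally in theoretical computer science. For
$\{0,1\}$-valued variables, they are controlled by direct product theorems,
and for $\{-1,1\}$-valued variables by XOR lemmas. \citet{unger2009} and
\citet{ik2010} turned such estimates into tail bounds, and \citet{ms2019}
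proved a real-valued version with multiplicative constant $1$ that covers
both cases.

None of these bounds under product moment conditions contains the missing
factor. The comparison methods that produce it are available when the
product moments of the centered variables \emph{vanish}
\citep{karagulyan2020}, but a one-sided bound on the moments gives much less
control. Here, we show that a one-sided bound suffices once the deviation
exceeds a certain threshold. For identical parameters and a fixed deviation,
we prove that this threshold is exact, and we find the order of the
worst-case tail on both sides of it and at the threshold itself. We also
speed up the algorithm that accompanies the bound.

\section{A Sharper Real-Valued Impagliazzo-Kabanets Theorem}
\label{sec:main}

We write $\setn:=\{1,\dots,n\}$, $x_+:=\max\{x,0\}$, and $\ii$ for the
imaginary unit. The binary relative entropy is
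$D(q\,\|\,p):=q\ln(q/p)+(1-q)\ln((1-q)/(1-p))$. We consider random variables
$X_1,\dots,X_n$ and real constants $a_i$, $c_i$, and $b>0$ with
\begin{equation}\label{equ:cond}
a_i\le X_i\le a_i+b\ \text{ a.s., for all } i\in\setn,
\qquad
\IE\Big[\prod_{i\in S}X_i\Big]\le\prod_{i\in S}c_i,\ \text{ for all }
S\subseteq\setn.
\end{equation}
Let $X:=\sum_iX_i$, and let $a$ and $c$ be the averages of the $a_i$ and of
the $c_i$. For a deviation $t$ with $a<c<c+t<a+b$, we put
\[
p:=\frac{c-a}{b},\qquad q:=p+\frac tb,\qquad
r:=\frac{q(1-p)}{p(1-q)}>1,\qquad D:=D(q\,\|\,p).
\]

Theorem~2.1 of \citet{ms2019} states that $\IP(X\ge(c+t)n)\le e^{-nD}$ if all
$a_i\le0$. It includes the boundary cases $c=a$, $t=0$, and $t=a+b-c$. We
omit these, since there the bound is attained when the parameters are
identical. The symmetric polynomial bound of \citet{sss1995}, see also
\citet{ll2014} and \citet[Lemma~2.2]{ssv2026}, can be applied to the variables
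$(X_i-a_i)/b$. For integral $qn$, it gives
$\min_j\binom njp^j/\binom{qn}{j}=(\sqrt{p/q}+o(1))\,e^{-nD}$, a gain of a
constant factor. The following theorem gains a power of $n$.

\begin{theorem}\label{thm:main}
Suppose that \eqref{equ:cond} holds, that $a<c<c+t<a+b$, and that
$a_i<b/(r-1)$ for all $i\in\setn$ (which is automatic if $a_i\le0$). Set
\[
s_i:=\min\Big\{\frac{-a_i}{b},\,\frac{c_i-a_i}{b},\,1\Big\},\qquad
\sigma:=\frac1n\sum_{i=1}^n\frac{rs_i}{1+s_i(r-1)},\qquad
v:=q(1-q)\,\frac{\sigma-p}{q-p}.
\]
Then $\IP(X\ge(c+t)n)\le e^{-nD}$. If $v>0$, then also
\begin{equation}\label{equ:main}
\IP\big(X\ge(c+t)n\big)\le
\Big(1+\frac{e}{\ln r}\Big)\sqrt{\frac{8\pi}{nv}}\;e^{-nD}.
\end{equation}
\end{theorem}

\begin{remark}
If $a_i=a$ and $c_i=c\le0$ for all $i$, then $v=q(1-q)$, so
\eqref{equ:main} applies to every admissible $t$. For instance, for
$[-1,1]$-valued variables with nonpositive product moments, the prefactor is
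$O(1/(t\sqrt n))$, uniformly for $0<t\le1/2$. Section~\ref{sec:order} shows
that the condition $v>0$ cannot be dropped and that $b/(r-1)$ cannot be
replaced by a larger number.
\end{remark}

We first outline the proof. As in \citet{ms2019}, we round the variables to
Boolean ones. As in \citet{talagrand1995}, we then tilt the law of their sum
exponentially. The bound $e^{-nD}$ expresses that the tilted weights sum to
at most $1$. To gain the missing factor, we must show that no single weight
is large. By the smoothing argument of \citet{esseen1966}, it suffices to
bound the generating function of the sum at \emph{complex} points, where
\eqref{equ:cond} cannot be applied term by term. The key observation is that
the \emph{slacks} in \eqref{equ:cond} are the coefficients of a polynomial.
They are nonnegative, so the modulus of this polynomial at a complex point
is at most its value at a real point. That value is in turn small, because
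a product of nonnegative variables has nonnegative expectation.

For the details, let $Z_i:=(X_i-a_i)/b\in[0,1]$ and $p_i:=(c_i-a_i)/b$. We
have $p_i\ge s_i$, and \eqref{equ:cond} with $S=\{i\}$ gives $p_i\ge0$. Put
$A_i:=1+s_i(r-1)$, which is positive by the assumption on $a_i$, and
$M:=1+p(r-1)$. The definition of $r$ yields
\begin{equation}\label{equ:ident}
\frac{pr}{M}=q,\qquad \frac{r}{M(r-1)}=\frac{q(1-q)}{q-p},\qquad
Mr^{-q}=e^{-D}.
\end{equation}
Our first lemma describes the slack polynomial. Its first part is the
computation of \citet[Lemma~2.3]{ms2019}, with a smaller shift.

\begin{lemma}\label{lem:slack}
The polynomial
\[
R(x_0,\dots,x_n):=\prod_{i=1}^n\big(x_i+(p_i-s_i)x_0\big)
-\IE\Big[\prod_{i=1}^n\big(x_i+(Z_i-s_i)x_0\big)\Big]
\]
has the form $\sum_{S\subseteq\setn}w_S\,x_0^{|S|}\prod_{i\in\setn\setminus S}x_i$
with all $w_S\ge0$. Moreover, if $x_0\ge0$ and $x_i\ge s_ix_0$ for all
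$i\in\setn$, then $R(x_0,\dots,x_n)\le\prod_{i}(x_i+(p_i-s_i)x_0)$.
\end{lemma}

\begin{proof}
Expanding gives $w_S=\prod_{i\in S}(p_i-s_i)-\IE[\prod_{i\in S}(Z_i-s_i)]$.
With $m_i:=-a_i/b-s_i\ge0$, we have
\begin{align*}
\IE\Big[\prod_{i\in S}(Z_i-s_i)\Big]
&=\sum_{I\subseteq S}\Big(\prod_{i\in S\setminus I}m_i\Big)
\IE\Big[\prod_{i\in I}\frac{X_i}{b}\Big]
&&\text{($Z_i-s_i=X_i/b+m_i$)}\\
&\le\sum_{I\subseteq S}\Big(\prod_{i\in S\setminus I}m_i\Big)
\prod_{i\in I}\frac{c_i}{b}
&&\text{(by \eqref{equ:cond})}\\
&=\prod_{i\in S}(p_i-s_i),
&&\text{($p_i-s_i=c_i/b+m_i$)}
\end{align*}
so $w_S\ge0$. In the second claim, every factor $x_i+(Z_i-s_i)x_0$ is
nonnegative, and hence so is the expectation in the definition of $R$.
\end{proof}

Let $Y_i\sim\text{Bernoulli}(Z_i)$ be conditionally independent given
$Z_1,\dots,Z_n$, and let $Y:=\sum_iY_i$. For complex $z$, we have
$\IE[z^Y]=\IE[\prod_i(1+Z_i(z-1))]$, that is,
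\begin{equation}\label{equ:gen}
\IE\big[z^Y\big]=\prod_{i=1}^n\big(1+p_i(z-1)\big)
-R\big(z-1,\,1+s_1(z-1),\dots,1+s_n(z-1)\big).
\end{equation}
The tilted weights and their Fourier transform are
\[
\nu(k):=M^{-n}r^k\,\IP(Y=k),\qquad
\hat\nu(\theta):=\sum_k\nu(k)e^{\ii k\theta}.
\]
The next lemma reduces the tail probability to these weights. It uses a
piecewise linear test function, as in \citet{bentkus2004} and \citet{pr2015}.

\begin{lemma}\label{lem:tail}
We have $\sum_k\nu(k)\le1$. The function $\psi(x):=r^{-x}(1+x\ln r)_+$ takes
values in $[0,1]$, and
\[
e^{nD}\,\IP\big(X\ge(c+t)n\big)\le\sum_k\nu(k)\psi(k-qn)
\le\Big(1+\frac e{\ln r}\Big)\max_k\nu(k).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slack}, $R(r-1,A_1,\dots,A_n)\ge0$. Thus, \eqref{equ:gen}
and the am-gm-inequality give $\IE[r^Y]\le M^n$, which is the first claim.
The event $X\ge(c+t)n$ says that $\IE[Y\mid Z_1,\dots,Z_n]\ge qn$. Therefore,
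\begin{align*}
\IP\big(X\ge(c+t)n\big)
&\le\IE\big[(1+(Y-qn)\ln r)_+\big]
&&\text{(conditional Jensen inequality)}\\
&=e^{-nD}\sum_k\nu(k)\psi(k-qn).
&&\text{(definition of $\nu$, \eqref{equ:ident})}
\end{align*}
Finally, $\psi$ is unimodal with maximum $\psi(0)=1$ and integral $e/\ln r$,
so $\sum_k\psi(k-qn)\le1+e/\ln r$.
\end{proof}

We come to the main estimate. For $u\in[0,1/2]$, define
\[
\Phi(u):=\frac1n\sum_{i=1}^n\Big(\sqrt{A_i^2-2rs_i(1-s_i)u}
+(p_i-s_i)\sqrt{(r-1)^2+2ru}\Big).
\]

\begin{lemma}\label{lem:fourier}
The function $\Phi$ is concave, with $\Phi(0)=M$ and $\Phi'(0)=-Mv$. For
$|\theta|\le\pi/3$ and $u=1-\cos\theta$, we have
\[
|\hat\nu(\theta)|\le2\big(\Phi(u)/M\big)^n\le2e^{-nvu}.
\]
\end{lemma}

\begin{proof}
Let $z:=re^{\ii\theta}$, $x_0:=|z-1|$, and $x_i:=|1+s_i(z-1)|$. Then
$x_0^2=(r-1)^2+2ru$ and $x_i^2=A_i^2-2rs_i(1-s_i)u$. We claim that
$x_i\ge s_ix_0$. This is trivial if $s_i<0$. Otherwise, since
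$r\cos\theta\ge1/2$,
\[
x_i^2-s_i^2x_0^2=1+2s_i(r\cos\theta-1)\ge1-s_i\ge0.
\]
Consequently,
\begin{align*}
M^n|\hat\nu(\theta)|
&\le\prod_{i=1}^n\big(x_i+(p_i-s_i)x_0\big)+R(x_0,\dots,x_n)
&&\text{(\eqref{equ:gen}, $p_i\ge s_i$, $w_S\ge0$)}\\
&\le2\prod_{i=1}^n\big(x_i+(p_i-s_i)x_0\big)
&&\text{(Lemma~\ref{lem:slack})}\\
&\le2\,\Phi(u)^n.
&&\text{(am-gm-inequality)}
\end{align*}
As a nonnegative combination of square roots of affine functions, $\Phi$ is
concave. Clearly $\Phi(0)=M$, and by \eqref{equ:ident},
\begin{equation}\label{equ:deriv}
-\Phi'(0)=\frac rn\sum_{i=1}^n\Big(\frac{s_i(1-s_i)}{A_i}-\frac{p_i-s_i}{r-1}\Big)
=\frac{r}{(r-1)n}\sum_{i=1}^n\Big(\frac{rs_i}{A_i}-p_i\Big)=Mv.
\end{equation}
Hence $\Phi(u)\le M(1-vu)\le Me^{-vu}$, as claimed.
\end{proof}

To finish, we use the Fej\'er kernel
\[
F_1(y):=\int_{-1}^1(1-|x|)e^{\ii xy}\,dx=\frac{2(1-\cos y)}{y^2},
\]
which is nonnegative and has $F_1(0)=1$. Note that
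$1-\cos(\pi x/3)\ge x^2/2$ for $|x|\le1$. If $v>0$, Lemma~\ref{lem:fourier}
therefore shows that for every integer $m$,
\[
\nu(m)\le\sum_k\nu(k)F_1\Big(\frac{\pi(k-m)}3\Big)
\le\int_{-1}^1\Big|\hat\nu\Big(\frac{\pi x}3\Big)\Big|\,dx
\le2\int_{\IR}e^{-nvx^2/2}\,dx=\sqrt{\frac{8\pi}{nv}}.
\]
Both assertions of Theorem~\ref{thm:main} now follow from
Lemma~\ref{lem:tail}.

\section{The Order of the Worst-Case Tail}
\label{sec:order}

For identical parameters, we can determine the best possible bound up to a
constant factor. In this section, $n$ is sufficiently large, and all implied
constants depend only on $a,b,c,t$. We write $f\asymp g$ if $f=O(g)$ and
$g=O(f)$.

\begin{theorem}\label{thm:order}
Fix $a\le0$, $b>0$, $c$, and $t$ with $a<c<c+t<a+b$. Let $W_n$ be the
supremum of $\IP(X\ge(c+t)n)$ over all $X_1,\dots,X_n$ that satisfy
\eqref{equ:cond} with $a_i=a$ and $c_i=c$ for all $i\in\setn$. Set
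\[
t_*:=\frac{c\,(c-a)(a+b-c)}{c^2-a(a+b)}\ \text{ if } c>0,
\qquad t_*:=0\ \text{ if } c\le0.
\]
Then, as $n\to\infty$,
\[
W_n\asymp e^{-nD}\cdot
\begin{cases}
1,&\text{if } t<t_*,\\[2pt]
n^{-5/12}(\ln n)^{1/4},&\text{if } t=t_*,\\[2pt]
n^{-1/2},&\text{if } t>t_*.
\end{cases}
\]
The lower bounds hold already for $\{a,a+b\}$-valued variables. Furthermore,
if $t<t_*$, then with $\sigma$ as in Theorem~\ref{thm:main},
\begin{equation}\label{equ:const}
\limsup_{n\to\infty}\,e^{nD}W_n\le\sqrt{\frac{p-\sigma}{q-\sigma}}.
\end{equation}
\end{theorem}

\begin{remark}
For the range $[-1,1]$ and $0<c<1$, which includes the setting of XOR
lemmas, the transition occurs at $c+t_*=2c/(1+c^2)$. For $a=0$, we have
$t_*=b-c$, so only the first case occurs, and \eqref{equ:const} is the
constant $\sqrt{p/q}$ that follows from \citet{sss1995}. For $a<0$, we have
$\sigma>0$, and the constant in \eqref{equ:const} is strictly smaller than
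$\sqrt{p/q}$. We do not claim that it is optimal.
\end{remark}

The critical order has the following origin. At $t=t_*$, the tilted weights
put mass $O(n^{-1/6})$ on any window of length $n^{1/3}$. They also have
essentially no frequencies between a constant multiple of $(\ln n/n)^{1/4}$
and $1$. The mass of a window is thus spread over at least about
$(n/\ln n)^{1/4}$ points. For the lower bounds, we multiply the binomial law
by a nonnegative bump that is as narrow as the moment conditions permit.

We start by locating the threshold. All $s_i$ now equal a number $s$, and
all $A_i$ equal a number $A$. If $c\le0$, then $s=p$ and $\sigma=q$, so
$v>0$. If $c>0$, then $s=-a/b\in[0,p)$, and $\sigma-p$ has the sign of
$q(1-p)^2s-(1-q)p^2(1-s)$. This expression increases with $q$ and vanishes
exactly when
\begin{equation}\label{equ:tstar}
q-p=\frac{p(1-p)(p-s)}{(p-s)^2+s(1-s)}=\frac{t_*}{b}.
\end{equation}
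In both cases, $v$ has the sign of $t-t_*$. Next, Stirling's formula gives
\begin{equation}\label{equ:stirling}
\pi_n:=\IP\big(\Bin(n,p)=\lceil qn\rceil\big)\asymp n^{-1/2}e^{-nD}.
\end{equation}
Independent $\{a,a+b\}$-valued variables with mean $c$ show that
$W_n\ge\pi_n$. Together with Theorem~\ref{thm:main}, this settles the case
$t>t_*$. From now on, we assume that $t\le t_*$, so that $c>0$ and
$0\le s=-a/b<p$.

The upper and the lower bounds use the same family of entire functions. For
constants $\lambda\ge1>\beta\ge0$ and $j=0,\dots,n$, let
\begin{gather*}
\chi_j(\theta):=e^{-\ii qn\theta}\big(1-\lambda+\lambda e^{\ii\theta}\big)^j
\big(1-\beta+\beta e^{\ii\theta}\big)^{n-j},\\
\Delta_j:=j\lambda+(n-j)\beta-qn,\qquad
V_j:=j\lambda(1-\lambda)+(n-j)\beta(1-\beta).
\end{gather*}
One may think of $\Delta_j$ and $V_j$ as the mean and the variance of a signed
measure; $V_j$ can be negative. For real $x$ and $\theta$, we have
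$|1-x+xe^{\ii\theta}|^2=1-2x(1-x)(1-\cos\theta)$. This identity and Taylor's
formula give, uniformly in $j$,
\begin{align}
|\chi_j(\theta)|&\le e^{-V_j(1-\cos\theta)},
&&\text{for real $\theta$,}\label{equ:mod}\\
\ln\chi_j(\theta)&=\ii\Delta_j\theta-V_j\theta^2/2+O(n|\theta|^3),
&&\text{for $\theta$ in a fixed complex disk around $0$.}\label{equ:taylor}
\end{align}

\paragraph{The upper bounds.}
Here we take $\lambda:=r/(r-1)$ and $\beta:=\sigma$. Fix any variables as in
the definition of $W_n$. We set $\tau:=(p-s)(r-1)/M=1-A/M\in(0,1)$,
$d_j:=|j-\tau n|$, and
\[
\omega_j:=M^{-n}(r-1)^jA^{n-j}\sum_{|S|=j}w_S\ge0.
\]
The following lemma shows that only the slacks of sets of size close to
$\tau n$ matter.

\begin{lemma}\label{lem:omega}
We have $\Delta_j=O(d_j)$, $V_j=nv+O(d_j)$,
$\sum_j\omega_je^{d_j/\sqrt n}\le3$, and
\begin{equation}\label{equ:expand}
\hat\nu(\theta)=\big(1-q+qe^{\ii\theta}\big)^n
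-e^{\ii qn\theta}\sum_{j=0}^n\omega_j\chi_j(\theta).
\end{equation}
\end{lemma}

\begin{proof}
Both $\Delta_j$ and $V_j$ are affine in $j$ with constant slopes. The first two
claims follow because $\tau\lambda+(1-\tau)\sigma=pr/M=q$ and, by
\eqref{equ:deriv},
\[
\tau\lambda(1-\lambda)+(1-\tau)\sigma(1-\sigma)
=\frac rM\Big(\frac{s(1-s)}{A}-\frac{p-s}{r-1}\Big)=v.
\]
For $x=\pm n^{-1/2}$, we have $s(r-1)e^x\le A$. By Lemma~\ref{lem:slack} and
Hoeffding's lemma,
\[
\sum_j\omega_je^{xj}=M^{-n}R\big((r-1)e^x,A,\dots,A\big)
\le(1-\tau+\tau e^x)^n\le e^{\tau nx+1/8}.
\]
Since $2e^{1/8}<3$, this proves the third claim. Finally, for
$z=re^{\ii\theta}$, we have $z-1=(r-1)(1-\lambda+\lambda e^{\ii\theta})$,
$1+s(z-1)=A(1-\sigma+\sigma e^{\ii\theta})$, and
$1+p(z-1)=M(1-q+qe^{\ii\theta})$. Thus, \eqref{equ:expand} is a restatement of
\eqref{equ:gen}.
\end{proof}

Below the threshold, $v$ is negative, and the constant in \eqref{equ:const}
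comes from a comparison of two Gaussian densities.

\begin{lemma}\label{lem:subupper}
If $t<t_*$, then \eqref{equ:const} holds.
\end{lemma}

\begin{proof}
Choose admissible variables along a sequence of values of $n$ for which
$e^{nD}\IP(X\ge(c+t)n)$ tends to the upper limit in \eqref{equ:const}. Let
$\mu_n$ be the measure with mass $\nu(k)$ at $(k-qn)/\sqrt n$, and let
$\mu_n'$ be the measure with mass $\omega_j$ at $\Delta_j/\sqrt n$. By
Lemma~\ref{lem:omega}, the $\mu_n'$ are bounded and tight. Passing to a
subsequence, we may assume that they converge weakly to a finite measure
$\mu'$.

Fix $x\in\IR$. By \eqref{equ:taylor}, uniformly for $d_j\le n^{2/3}$,
\[
\chi_j(x/\sqrt n)=e^{\ii x\Delta_j/\sqrt n}\,e^{-vx^2/2}+o(1).
\]
For the other $j$, the values $\chi_j(x/\sqrt n)$ are bounded by
\eqref{equ:mod}, and the $\omega_j$ sum to $o(1)$. By \eqref{equ:expand}, the
Fourier transform of $\mu_n$ therefore converges pointwise to the continuous
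function $e^{-q(1-q)x^2/2}-e^{-vx^2/2}\,\widehat{\mu'}(x)$. By L\'evy's
continuity theorem, $\mu_n$ converges weakly to a finite measure $\mu$ with
this Fourier transform. Multiplying by $e^{vx^2/2}$, we obtain
\[
\mu*N(0,|v|)+\mu'=N\big(0,\,q(1-q)+|v|\big).
\]
In particular, $\mu(\{0\})\,N(0,|v|)\le N(0,q(1-q)+|v|)$ as measures.
Comparing the densities at $0$ gives
\[
\mu(\{0\})^2\le\frac{|v|}{q(1-q)+|v|}=\frac{p-\sigma}{q-\sigma}.
\]
Since $\psi\le1$ and $\psi$ vanishes at infinity, we have
$\limsup\sum_k\nu(k)\psi(k-qn)\le\mu([-\varepsilon,\varepsilon])$ for every
$\varepsilon>0$. Letting $\varepsilon\to0$ and using Lemma~\ref{lem:tail}
completes the proof.
\end{proof}

At the threshold, we need a second kernel,
\[
F_2(y):=\int_{-1}^1(1-|x|)^2e^{\ii xy}\,dx=\frac{4(y-\sin y)}{y^3}
\asymp\frac1{1+y^2},\qquad y\in\IR.
\]
We write $\TV$ for total variation, including jumps. If $g$ is continuous,
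compactly supported, and piecewise $C^2$, then two integrations by parts
show that $\hat g(y):=\int g(x)e^{\ii xy}\,dx$ satisfies
\begin{equation}\label{equ:decay}
|\hat g(y)|\le\min\big\{\|g\|_1,\ \TV(g')/y^2\big\}.
\end{equation}

\begin{lemma}\label{lem:window}
If $t=t_*$, there is a constant $L\ge1$ such that for $\ell:=Ln^{1/3}$,
uniformly in $y\in\IR$,
\[
\sum_k\nu(k)F_2\Big(\frac{k-y}{\ell}\Big)=O\big(n^{-1/6}\big).
\]
\end{lemma}

\begin{proof}
Let $B\sim\Bin(n,q)$. By \eqref{equ:expand}, the sum equals
\[
\IE\Big[F_2\Big(\frac{B-y}{\ell}\Big)\Big]-\sum_j\omega_jI_j,\qquad
I_j:=\int_{-1}^1(1-|x|)^2\chi_j(x/\ell)\,e^{\ii(qn-y)x/\ell}\,dx.
\]
Each $I_j$ is real, since $\chi_j(-\theta)=\overline{\chi_j(\theta)}$ for real
$\theta$. The first term is $O(\ell/\sqrt n)$, because
$\max_k\IP(B=k)=O(n^{-1/2})$. It remains to bound $\sum_j\omega_jI_j$ from
below. As $v=0$, we have $V_j=O(d_j)$.

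First, let $d_j\le n^{2/3}$, and write
$\chi_j(x/\ell)=e^{\ii\Delta_jx/\ell}(1+E_j(x))$. By \eqref{equ:taylor},
$E_j(x)=O(L^{-2})$ for complex $|x|\le2$, with a constant that does not
depend on $L$. By Cauchy's estimates, the same holds for $E_j'$ and $E_j''$
on $[-1,1]$. We apply \eqref{equ:decay} to $(1-|x|)_+^2E_j(x)$. With
$y_j:=(\Delta_j+qn-y)/\ell$, this gives
\[
I_j=F_2(y_j)+O\Big(\frac{L^{-2}}{1+y_j^2}\Big).
\]
Hence $I_j\ge0$ for all these $j$, provided that $L$ is a sufficiently large
constant.

Second, let $d_j>n^{2/3}$. By \eqref{equ:mod},
$|I_j|\le e^{O(d_j/\ell^2)}\le e^{d_j/(2\sqrt n)}$. By Lemma~\ref{lem:omega},
these $j$ contribute at most $3\exp(-n^{1/6}/2)$ in absolute value.
\end{proof}

We now pass from windows to single weights.

\begin{lemma}\label{lem:critupper}
If $t=t_*$, then $W_n=O\big(n^{-5/12}(\ln n)^{1/4}e^{-nD}\big)$.
\end{lemma}

\begin{proof}
We have $\Phi'(0)=0$. Since $p>s$, the second derivative $\Phi''$ is bounded
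above by a negative constant on $[0,1/2]$. Thus, Lemma~\ref{lem:fourier} gives
$|\hat\nu(\theta)|\le2e^{-n\theta^4/C}$ for $|\theta|\le1$ and a constant
$C>0$. With $\theta_0:=(C\ln n/n)^{1/4}$, it follows that
$|\hat\nu(\theta)|\le2/n$ for $\theta_0\le|\theta|\le1$.

Let $g$ be the continuous even function that equals $1-\theta$ on
$[0,\theta_0]$, is affine on $[\theta_0,2\theta_0]$, and vanishes on
$[2\theta_0,\infty)$. Then $\|g\|_1=O(\theta_0)$ and
$\TV(g')=O(1/\theta_0)$. By \eqref{equ:decay} and $\theta_0\ge1/\ell$,
\[
|\hat g(y)|=O\Big(\frac{\theta_0}{1+\theta_0^2y^2}\Big)
=O\big(\theta_0F_2(y/\ell)\big).
\]
For every integer $m$, we conclude that
\begin{align*}
\nu(m)&\le\int_{-1}^1(1-|\theta|)\,\hat\nu(\theta)e^{-\ii m\theta}\,d\theta
&&\text{($F_1\ge0$, $F_1(0)=1$)}\\
&\le\sum_k\nu(k)\,|\hat g(k-m)|+\frac4n
&&\text{(choice of $\theta_0$ and $g$)}\\
&=O\big(\theta_0\,n^{-1/6}\big).
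&&\text{(Lemma~\ref{lem:window})}
\end{align*}
Now Lemma~\ref{lem:tail} gives the claim.
\end{proof}

\paragraph{The lower bounds.}
From here on, we take $\lambda:=p(1-s)/(p-s)\ge1$ and $\beta:=p$. Let
\[
\gamma:=\lambda+p-1=\frac{(p-s)^2+s(1-s)}{p-s}>0.
\]
Then $V_j=np(1-p)-\gamma j(\lambda-p)$ and $j(\lambda-p)=\Delta_j+nt/b$. By
\eqref{equ:tstar},
\begin{equation}\label{equ:V}
V_j=\gamma\Big(\frac{(t_*-t)n}{b}-\Delta_j\Big)\ge-\gamma|\Delta_j|.
\end{equation}
The next lemma turns a bound on the $\chi_j$ into an admissible distribution.

\begin{lemma}\label{lem:construct}
Let $T$ be a real random variable whose characteristic function
$h(x):=\IE[e^{\ii xT}]$ is nonnegative. If $H>0$ and $|\IE[\chi_j(T)]|\le H$
for $j=0,\dots,n$, then there are $\{a,a+b\}$-valued variables that satisfy
\eqref{equ:cond} and
\[
\IP\big(X\ge(c+t)n\big)\ge h(\lceil qn\rceil-qn)\,\pi_n/H.
\]
\end{lemma}

\begin{proof}
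For $y\in\{0,1\}^n$ with $k$ ones, let
$\mu(y):=H^{-1}h(k-qn)\,p^k(1-p)^{n-k}\ge0$. Observe that
$p(1-s)e^{\ii\theta}-(1-p)s=(p-s)(1-\lambda+\lambda e^{\ii\theta})$. We insert
the definition of $h$ and sum over each coordinate separately. For $|S|=j$,
this yields
\[
\sum_y\mu(y)\prod_{i\in S}(y_i-s)=\frac{(p-s)^j}{H}\,\IE[\chi_j(T)]\le(p-s)^j.
\]
The case $j=0$ shows that $\mu$ has total mass at most $1$. We complete it
to a probability measure by adding a multiple of the law of $n$ independent
$\text{Bernoulli}(s)$ variables. This does not change the left-hand side for
$S\ne\emptyset$. If $y$ is drawn from the resulting measure, then the
variables $X_i:=b(y_i-s)=a+by_i$ satisfy \eqref{equ:cond}, because
$b(p-s)=c$. The vectors with $\lceil qn\rceil$ ones give the stated
probability.
\end{proof}

We use $T:=\delta U+\xi$, where $\delta\in(0,1]$, the variable $U$ has density
$(1-|x|)_+$, and $\xi\sim N(0,1/(Kn))$ is independent of $U$. The constant
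$K\ge1$ is fixed in the next lemma. Then
$h(x)=F_1(\delta x)e^{-x^2/(2Kn)}$ is nonnegative, and $h\ge1/2$ on $[0,1]$.
By Lemma~\ref{lem:construct} and \eqref{equ:stirling},
\begin{equation}\label{equ:lower}
\max_j|\IE[\chi_j(T)]|\le H\quad\text{implies}\quad
W_n=\Omega\big(n^{-1/2}e^{-nD}/H\big).
\end{equation}
The Gaussian part of $T$ allows us to shift the contour of integration. This
takes care of the indices for which $|\Delta_j|$ is large.

\begin{lemma}\label{lem:shift}
There are constants $K\ge1$ and $K'>0$ such that for all $\delta\in(0,1]$ and
all $j$ with $|\Delta_j|\ge K'n\delta^2$,
\[
|\IE[\chi_j(T)]|\le2e^{-\Delta_j^2/(8Kn)}.
\]
\end{lemma}

\begin{proof}
For $x\in\{\lambda,p\}$ and small real $\eta$, we can write
\[
1-x+xe^{-\eta}e^{\ii\theta}=(1-x+xe^{-\eta})(1-x'+x'e^{\ii\theta}),\qquad
x':=\frac{xe^{-\eta}}{1-x+xe^{-\eta}}=x+O(|\eta|).
\]
As in \eqref{equ:mod}, it follows that
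$|\chi_j(\theta+\ii\eta)|\le\chi_j(\ii\eta)\,e^{(-V_j+O(n|\eta|))(1-\cos\theta)}$.
By \eqref{equ:taylor} and \eqref{equ:V}, there are thus constants
$\eta_0,C_0>0$ such that for all real $\theta$ and $|\eta|\le\eta_0$,
\begin{equation}\label{equ:strip}
|\chi_j(\theta+\ii\eta)|\le
\exp\Big(-\eta\Delta_j+C_0n\eta^2+\big(\gamma|\Delta_j|+C_0n|\eta|\big)\theta^2\Big).
\end{equation}
Set $K:=\max\{\lambda/\eta_0,\,4C_0,\,8(\gamma+1)\lambda\}$ and
$\eta:=\Delta_j/(Kn)$. Since $|\Delta_j|\le\lambda n$, we have
$|\eta|\le\eta_0$. The function $\chi_j$ is entire and bounded on horizontal
strips, so we may move the Gaussian integral over $\xi$ to the line
$\IR+\ii\eta$. We get
\begin{align*}
|\IE[\chi_j(T)]|
&\le e^{Kn\eta^2/2}\,\IE\big[|\chi_j(T+\ii\eta)|\big]
&&\text{(contour shift)}\\
&\le e^{-\Delta_j^2/(4Kn)}\,\IE\big[e^{(\gamma+1)|\Delta_j|T^2}\big]
&&\text{(\eqref{equ:strip}, $K\ge4C_0$)}\\
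&\le e^{-\Delta_j^2/(4Kn)+2(\gamma+1)|\Delta_j|\delta^2}\,
\IE\big[e^{2(\gamma+1)|\Delta_j|\xi^2}\big].
&&\text{($T^2\le2\delta^2+2\xi^2$)}
\end{align*}
The last expectation equals $(1-4(\gamma+1)|\Delta_j|/(Kn))^{-1/2}\le\sqrt2$.
The lemma follows with $K':=16K(\gamma+1)$.
\end{proof}

Below the threshold, a constant $\delta$ works.

\begin{lemma}\label{lem:sublower}
If $t<t_*$, then $W_n=\Omega(e^{-nD})$.
\end{lemma}

\begin{proof}
Let $\varepsilon:=(t_*-t)/(2b)$, and fix $\delta\in(0,1]$ with
$K'\delta^2\le\varepsilon$. If $\Delta_j\ge\varepsilon n$, then
$\IE[\chi_j(T)]$ is exponentially small by Lemma~\ref{lem:shift}. Otherwise,
$V_j\ge\gamma\varepsilon n$ by \eqref{equ:V}. Given $\xi$, the variable $T$ is
supported on an interval of length less than $2\pi$ and has density at most
$1/\delta$. Hence \eqref{equ:mod} gives
\[
|\IE[\chi_j(T)]|\le\frac1\delta\int_{-\pi}^{\pi}
e^{-\gamma\varepsilon n(1-\cos\theta)}\,d\theta=O\big(n^{-1/2}\big).
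\]
We can therefore apply \eqref{equ:lower} with $H=O(n^{-1/2})$.
\end{proof}

At the threshold, the modulus of $\chi_j$ does not decay fast enough, and we
have to exploit its oscillation. We use van der Corput's lemma
\citep[Chapter~VIII, \S1.2]{stein1993}: if $k\in\{2,3\}$, if $\phi$ is real
and smooth with $|\phi^{(k)}|\ge\Lambda>0$ on an interval $J$, and if $g$ is
continuous and piecewise smooth on $J$, then
\begin{equation}\label{equ:vdc}
\Big|\int_Jg(\theta)e^{\ii\phi(\theta)}\,d\theta\Big|
\le C_k\,\Lambda^{-1/k}\Big(\sup_J|g|+\int_J|g'|\Big),
\end{equation}
where $C_k$ depends only on $k$.

\begin{lemma}\label{lem:critlower}
If $t=t_*$, then $W_n=\Omega\big(n^{-5/12}(\ln n)^{1/4}e^{-nD}\big)$.
\end{lemma}

\begin{proof}
Let $\Delta_*:=\sqrt{8Kn\ln n}$ and $\delta:=\varepsilon(\ln n/n)^{1/4}$. We
choose the constant $\varepsilon>0$ so small that
\[
K'n\delta^2\le\Delta_*\qquad\text{and}\qquad
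2\gamma\Delta_*\delta^2\le\tfrac1{100}\ln n.
\]
By \eqref{equ:lower}, it suffices to show that
$|\IE[\chi_j(T)]|=O(n^{-1/3}/\delta)$ for all $j$. If $|\Delta_j|\ge\Delta_*$,
then Lemma~\ref{lem:shift} gives the bound $2/n$. So let $|\Delta_j|<\Delta_*$.
By \eqref{equ:mod} and \eqref{equ:V},
\begin{equation}\label{equ:amp}
|\chi_j(\theta)|\le e^{\gamma\Delta_*\theta^2/2},\qquad\theta\in\IR.
\end{equation}
On the event $|\xi|>\delta$, we have $|T|\le2|\xi|$. As $\Delta_*=o(n)$, this
event contributes at most
\[
e^{-Kn\delta^2/4}\,\IE\big[e^{(2\gamma\Delta_*+Kn/4)\xi^2}\big]
=O\big(e^{-Kn\delta^2/4}\big)=O(1/n).
\]
Now fix $\xi$ with $|\xi|\le\delta$. The conditional expectation of
$\chi_j(T)$ is
\[
\frac1\delta\int_{-2\delta}^{2\delta}g(\theta)e^{\ii\phi(\theta)}\,d\theta,
\qquad g(\theta):=\Big(1-\frac{|\theta-\xi|}{\delta}\Big)_+|\chi_j(\theta)|,
\qquad\phi:=\operatorname{Im}\ln\chi_j.
\]
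We must show that the integral is $O(n^{-1/3})$.

The phase $\phi$ is odd, so $\phi''(0)=0$. Since $\Delta_j$ and
$V_j=-\gamma\Delta_j$ are $o(n)$, and
$(\lambda-p)(n-j)=(\lambda-q)n-\Delta_j$, we have
\begin{align*}
-\phi'''(0)&=j\lambda(1-\lambda)(1-2\lambda)+(n-j)p(1-p)(1-2p)\\
&=(1-2\lambda)V_j+2p(1-p)(\lambda-p)(n-j)\\
&=2p(1-p)(\lambda-q)n+o(n).
\end{align*}
Here, $\lambda>q$. Moreover, $\phi^{(4)}=O(n)$ near $0$, and $\delta\to0$. It
follows that $|\phi'''(\theta)|=\Omega(n)$ and
$|\phi''(\theta)|=\Omega(n|\theta|)$ on $[-2\delta,2\delta]$.

We cut this interval at $0$ and $\pm n^{-3/10}$ into four pieces $J$. Since
$\ln|\chi_j(\theta)|$ is a concave function of $1-\cos\theta$, the function
$|\chi_j|$ is unimodal on each piece. Hence
$\sup_J|g|+\int_J|g'|\le5\sup_J|\chi_j|$. On the two inner pieces,
\eqref{equ:amp} gives $|\chi_j|=O(1)$, and \eqref{equ:vdc} with $k=3$ bounds
the integral by $O(n^{-1/3})$. On the two outer pieces, \eqref{equ:amp} gives
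$|\chi_j|\le n^{1/100}$, and $|\phi''|=\Omega(n^{7/10})$. There,
\eqref{equ:vdc} with $k=2$ bounds the integral by
$O(n^{1/100-7/20})=O(n^{-1/3})$, as required.
\end{proof}

Lemmas~\ref{lem:subupper} and~\ref{lem:sublower} settle the case $t<t_*$, and
Lemmas~\ref{lem:critupper} and~\ref{lem:critlower} settle the case $t=t_*$.
Theorem~\ref{thm:order} is proved.

\begin{remark}
A simpler construction shows that even the bound $e^{-nD}$ fails for
identical parameters with $a>b/(r-1)$ and large $n$. In this case,
$\lambda:=p(a+b)/c$ lies in $(p,q)$. For independent $\{a,a+b\}$-valued
variables with mean $c$ and for $|S|=j$, Chernoff's bound gives
\[
\IE\Big[\mathbf 1_{\{X\ge(c+t)n\}}\prod_{i\in S}X_i\Big]
=c^j\,\IP\big(\Bin(j,\lambda)+\Bin(n-j,p)\ge qn\big)
\le c^je^{-nD(q\,\|\,\lambda)},
\]
where the two binomial variables are independent. Restrict the law of the
$X_i$ to the event $X\ge(c+t)n$, multiply it by
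$(1-a/c)e^{nD(q\,\|\,\lambda)}$, and put the remaining mass on
$(a,\dots,a)$. Since $a^j\le(a/c)c^j$ for $j\ge1$, the new law satisfies
\eqref{equ:cond}. By \eqref{equ:stirling}, its tail exceeds $e^{-nD}$ by an
exponential factor.
\end{remark}

\section{Algorithmic Implications}

Suppose that the tail probability of a sum of $[0,1]$-valued variables
exceeds $2\alpha$, where $\alpha\ge e^{-nD(c+t\,\|\,c)}$. Extending
\citet{ik2010}, \citet[Theorem~3.1]{ms2019} find, with probability $1-o(1)$
and in time $\mathrm{poly}(\alpha^{-1/(ct)},n)$, a set $S$ whose product
moment exceeds $c^{|S|}$ by $\Omega(\alpha^{4/(ct)})$. Their random set is
drawn independently of the variables. It is faster to tilt this set towards
one sample from the tail. We count arithmetic operations, evaluations of
elementary functions, and biased coin flips at unit cost.

\begin{theorem}\label{thm:alg}
Let $X_1,\dots,X_n$ be $[0,1]$-valued, let $0<c<c+t<1$, and suppose that
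\[
P:=\IP\big(X\ge(c+t)n\big)\ge2\alpha,\qquad\text{where }
\alpha\ge e^{-nD(c+t\,\|\,c)}.
\]
Given $n,c,t,\alpha$ and independent samples of $(X_1,\dots,X_n)$, a
randomized algorithm with expected running time $O(n/P)=O(n/\alpha)$ outputs
a set $S\subseteq\setn$ such that, with probability at least
$1-3\alpha/(2P)\ge1/4$,
\[
\IE\Big[\prod_{i\in S}X_i\Big]>c^{|S|}+\tfrac12\,\alpha^{1+2/t}.
\]
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:main} with $a=0$ and $b=1$, so $p=c$
and $q=c+t$. Let $\kappa:=\ln(1/\alpha)/(nD)\in(0,1]$ and $\rho:=r^\kappa$.
The convex function $y\mapsto\ln(1-c+ce^y)-qy$ equals $0$ at $y=0$ and $-D$
at $y=\ln r$. Hence
\[
\rho^{-qn}\big(1+c(\rho-1)\big)^n\le e^{-\kappa nD}=\alpha.
\]
Chebyshev's integral inequality for the decreasing functions $q-x$ and $1/x$
gives
\[
D=\int_c^q\frac{q-x}{x(1-x)}\,dx\ge\int_c^q\frac{q-x}{x}\,dx
\ge\frac t2\int_c^q\frac{dx}{x}
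\ge\frac t2\int_c^q\frac{(1-q)\,dx}{x(1-x)}=\frac t2(1-q)\ln r,
\]
and therefore $\rho^{(1-q)n}\le\alpha^{-2/t}$.

The algorithm draws samples until it sees a vector $x$ with
$\sum_ix_i\ge qn$. It then puts each $i$ into the output independently with
probability $(\rho-1)x_i/(1+(\rho-1)x_i)$. Since $1+(\rho-1)x_i\ge\rho^{x_i}$,
a fixed set $S$ is returned with probability
\[
\frac1P\,\IE\bigg[\mathbf 1_{\{X\ge qn\}}
\frac{\prod_{i\in S}(\rho-1)X_i}{\prod_{i=1}^n(1+(\rho-1)X_i)}\bigg]
\le\frac{(\rho-1)^{|S|}}{P\rho^{qn}}\,\IE\Big[\prod_{i\in S}X_i\Big].
\]
Let $\varepsilon:=\frac12\alpha^{1+2/t}$. Summing over the sets with
$\IE[\prod_{i\in S}X_i]\le c^{|S|}+\varepsilon$, we bound the failure
probability by
\[
\frac{(1+c(\rho-1))^n+\varepsilon\rho^n}{P\rho^{qn}}
\le\frac{\alpha+\varepsilon\alpha^{-2/t}}{P}=\frac{3\alpha}{2P}.\qedhere
\]
\end{proof}

To reach success probability $1-1/n$, we run the algorithm $O(\ln n)$ times,
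estimate the product moment of each candidate to within $\varepsilon/4$, and
keep the candidate with the largest estimated excess over $c^{|S|}$. By
Hoeffding's inequality, this takes expected time
$\mathrm{poly}(n)\,\alpha^{-2-4/t}$ and yields an excess of at least
$\varepsilon/2$. In particular, neither exponent of $\alpha$ depends on $c$.

\end{document}
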